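# A Super-Polynomial Lower Bound for Fair Strategy Improvement with Memorized Substructures

Claude

*Autonomous unpublished manuscript*

## Abstract

*Friedmann ended his lower bound for the strategy improvement algorithm of Vöge and Jurdziński by proposing a remedy: memorize substructures of earlier strategies and reapply them whenever this is sound. We show that this remedy cannot make a fair algorithm polynomial. For all $n$ and $k$ we give a parity game of out-degree two and size polynomial in $n$ and $k$ on which every run of the following kind needs $2^n-1$ steps. Valuations never decrease. A step may apply any number of substructures, each sound by itself and assembled from at most $k$ earlier iterations. Every node catches up with its best successor within $k$ steps. Memory and computation are unrestricted. In particular, the bound holds for such extensions of the locally and the globally optimizing policy.*

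## 1. Introduction

In a parity game, two players move a token forever through a directed graph whose nodes carry priorities. The parity of the highest priority seen infinitely often decides who wins. These games are a basic tool in the theory of tree automata and of the modal $\mu$-calculus [7].

Among the many algorithms that solve them are Zielonka's recursive algorithm [16] and the strategy improvement algorithms of Vöge and Jurdziński [15] and Schewe [14]. A quasi-polynomial bound was obtained in 2017 [2]. Polynomial bounds of very high degree were announced in 2026; see [3] and the references there. Strategy improvement remains of interest because it is simple and usually fast.

Friedmann [10, 11] proved that both of its classical versions can need exponentially many iterations. He also offered a diagnosis: the algorithm builds the same combinations of edges again and again. He therefore proposed to memorize profitable substructures and to apply them in one piece, even when some of their edges are not improving, under a condition that preserves soundness.

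Particular forms of memory have been studied since. Fearnley [8] memorizes subgraphs called snares and thereby solves Friedmann's games quickly. Friedmann [12] answered with a super-polynomial lower bound for that algorithm. Van Dijk [4] gave one for tangle learning. There are also lower bounds for the history-based rules of Cunningham and Zadeh [1, 5], and for deterministic rules that only compare indices and have $o(N/\log N)$ memory states on games of size $N$ [6]. Each of these results fixes the algorithm or limits what it knows. They leave open whether a better choice of what to store, and when to apply it, would repair the original algorithm.

We prove a lower bound that is independent of this choice. The algorithm remembers every strategy it has visited, together with its improving edges. It may even know the optimal strategy. We assume only the following, for a parameter $k$.

- Valuations never decrease.
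- Each substructure that is applied is sound by itself and draws on at most $k$ earlier iterations. Its size is unrestricted, and so is the number of substructures applied at once.
- The algorithm is *fair*: within $k$ steps, every node of player 0 obtains at least what its best successor offered.

Under these assumptions, $2^n-1$ steps are needed on a game of size polynomial in $n$ and $k$. In terms of the size $N$, this gives $2^{N^{\varepsilon}}$ steps for $k\le N^{\varepsilon}$, with an absolute constant $\varepsilon>0$. The classical policies are fair with $k=1$, and a part of one earlier strategy also has $k=1$. Without fairness, or without the conditions on substructures, the statement is false.

Section 2 fixes the notation. Section 3 recalls strategy improvement and defines runs with memory. Section 4 introduces the two structures from which our games are made. Section 5 constructs the games and proves the bound. Three lemmas about valuations are proved in the appendix.

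## 2. Parity Games

A *parity game* $G=(V,V_0,V_1,E,\Omega)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ between players 0 and 1, and an injective priority function $\Omega:V\to\mathbb N$. The owner of the current node chooses the next one. Player 0 wins a play if the highest priority that occurs infinitely often is even. We call a node *even* or *odd* according to its priority.

A *strategy* $\sigma$ chooses a successor for each node of $V_0$. The graph $G|_\sigma$ is obtained by deleting the other edges of player 0.

We only need *sink games*. For us, these are games with a node $\top$ of least priority 1, whose only edge is a loop, such that player 1 can force every play into $\top$. A strategy $\sigma$ is *admissible* if every other cycle of $G|_\sigma$ has an even highest priority.

## 3. Strategy Improvement

For distinct sets $M,M'\subseteq V$, let $x$ be the node of highest priority in their symmetric difference. Put $M\prec M'$ if $x$ is even and lies in $M'$, or is odd and lies in $M$.

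For an admissible $\sigma$, the *valuation* $\Xi_\sigma(v)$ is the $\prec$-least node set of a loopless path from $v$ to $\top$ in $G|_\sigma$. This is the middle component of the valuation in [15]. The first component is $\top$ here, and the third is determined by the middle one.

Write $\sigma\preceq\pi$ if both strategies are admissible and $\Xi_\sigma(v)\preceq\Xi_\pi(v)$ for all $v$. In the order of [15], an inadmissible strategy is worse at some node than every admissible one. Nothing is lost by ignoring such strategies.

The *improvement arena* of $\sigma$ contains the edges $(v,u)$ of player 0 with $\Xi_\sigma(\sigma(v))\preceq\Xi_\sigma(u)$. In particular, it contains the edges of $\sigma$. The strategy is *improvable* if one of these inequalities is strict.

**Theorem 1.** [15] *If $\sigma$ is admissible and $\pi$ uses only edges of its arena, then $\sigma\preceq\pi$.*

The algorithm repeats such steps until the strategy is no longer improvable. The *locally optimizing policy* [15] moves every node to a best successor. The *globally optimizing policy* [14] takes a strategy that cannot be improved within the arena.

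We now add memory. Fix an integer $k\ge1$.

**Definition 2.** Let $\sigma_0,\sigma_1,\dots$ be admissible strategies. A strategy $\pi$ is a *proposal at time $t$* if $\sigma_t\preceq\pi$ and there are times $t_1,\dots,t_k\le t$ such that all but at most $k$ edges of $\pi$ lie in the arenas of $\sigma_t,\sigma_{t_1},\dots,\sigma_{t_k}$.

The sequence is a *$k$-run* if the following hold whenever the strategies involved exist.

1. *Soundness:* $\sigma_t\preceq\sigma_{t+1}$.
2. *Recall:* every edge of $\sigma_{t+1}$ belongs to some proposal at time $t$.
3. *Fairness:* $\Xi_{\sigma_t}(u)\preceq\Xi_{\sigma_{t+k}}(\sigma_{t+k}(v))$ for every edge $(v,u)$ with $v\in V_0$.

It is *complete* if it ends in a strategy that is not improvable.

Every ordinary improvement step gives a proposal. So does pasting any part of an earlier strategy into the current one, provided that no valuation drops. Different edges of $\sigma_{t+1}$ may come from different proposals. The $k$ free edges of a proposal also allow every sound change of $k$ nodes.

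Fairness holds if at least one in every $k$ consecutive steps is locally or globally optimizing. After such a step, the chosen successor of each node is at least as good as its best successor was before. Soundness preserves this, because $\Xi_\sigma(v)$ is $\Xi_\sigma(\sigma(v))$ with $v$ added.

Restrictions of this kind are necessary. Without fairness, linearly many well-chosen improving switches reach the optimum [6, Observation 4.1]. If $k\ge|V_0|$, or if proposals need not be sound, then $|E|$ steps suffice even without free edges. In each step, one solves the subgame of all edges that have ever been in an arena. Unless the run ends, the next arena contains a new edge.

## 4. Critical Graphs

In our games some nodes are *marked*, and their priorities exceed those of all unmarked nodes. The sink is unmarked, and every cycle other than its loop contains a marked node.

If $x$ is the $i$-th marked node in order of priority, put $|x|=100^i$. Its *weight* $w(x)$ is $|x|$ if $x$ is even and $-|x|$ if $x$ is odd. Unmarked nodes have weight 0. All comparisons of weights below are decided by the largest weight that does not cancel.

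For admissible $\sigma$, the *value* $\mathrm{val}_\sigma(v)$ is the total weight of $\Xi_\sigma(v)$. We use valuations only through the implication

$$\Xi_\sigma(u)\preceq\Xi_\pi(v)\ \Longrightarrow\ \mathrm{val}_\sigma(u)\le \mathrm{val}_\pi(v).\tag{1}$$

All cycles of $G|_\sigma$ other than the loop have positive weight, and $\mathrm{val}_\sigma(v)$ is the least weight of a path from $v$ to $\top$. Hence it equals $w(v)$ plus the least value of a successor in $G|_\sigma$. In a run we write $\mathrm{val}_t$ for $\mathrm{val}_{\sigma_t}$.

**Locks.** A *lock* consists of a set of *pins*, a *hub* $h$ and a *cap* $c$. The hub is an unmarked node of player 1, with edges to the cap and to all pins. A pin $v$ is a marked even node of player 0. Its two successors are the hub and its own *exit* $e_v$. It is *closed* if it moves to the hub, and *open* otherwise.

**Lemma 3.** *Under an admissible strategy,*

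$$\mathrm{val}(h)=\min\Big(\mathrm{val}(c),\ \min_{v\text{ open}}\big(|v|+\mathrm{val}(e_v)\big)\Big).$$

*In a $k$-run, $\mathrm{val}_t(h)<\mathrm{val}_t(c)$ implies $\mathrm{val}_{t+k}(h)>\mathrm{val}_t(h)$.*

*Proof.* A closed pin has a larger value than the hub, so it does not attain the minimum. By fairness, each pin $v$ has value at least $|v|+\mathrm{val}_t(h)$ at time $t+k$. □

If the exits have widely spaced values, closing pins is sound only in the order of these values. The lock then delays the algorithm much like Friedmann's deceleration lane [10]. If the lowest exits all have the same value, their pins can close at once.

The order of a lane is fixed by its graph, so a lane can be memorized. The order of a lock is set from outside. We will give the lowest exits to a set of pins called a *key*, and change the key after every increment of a counter. Keys will be graphs of low-degree polynomials, as in the superimposed codes of Kautz and Singleton [13]. A new key therefore has very few pins in common with anything that was closed before. The general idea of defeating memory by exponentially many different substructures appears in [12].

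**Circuits.** The keys are computed inside the game. A *circuit* is an acyclic subgraph made of OR gates, AND gates and nodes with one successor. An OR gate is an unmarked node of player 0 with two successors; larger ORs are binary trees of such gates. An AND gate is an unmarked node of player 1. The outside nodes to which the circuit has edges are its *inputs*. Its *depth* is the largest number of OR gates on a path. Fearnley and Savani [9] also embed circuits in parity games, by different gadgets.

Given numbers for the inputs, we *evaluate* the circuit by taking maxima at OR gates, taking minima at AND gates, and adding node weights.

**Lemma 4.** *Let $x$ be a node of a circuit of depth at most $\Delta$. Then $\mathrm{val}_\sigma(x)$ is at most the evaluation of $x$ on the input values $\mathrm{val}_\sigma$. In a $k$-run, $\mathrm{val}_{t+k\Delta}(x)$ is at least its evaluation on the input values $\mathrm{val}_t$.*

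*Proof.* Both claims follow by induction from the inputs. For the second, fairness lets an OR gate reach its evaluation at most $k$ steps after its successors do. The other nodes need no delay. □

## 5. Super-Polynomial Lower Bound

Fix $n,k\ge1$ and put

$$\Delta=6n,\qquad \delta=11nk,\qquad m=\delta(k\Delta+1),\qquad L=k(m+\Delta+1).$$

Let $q$ be the least prime above $2\delta(L+k\Delta+1)$. Then $m<q=O(n^3k^4)$.

**Counter states.** A *state* is a number $\alpha\in\{0,\dots,2^n-1\}$ with bits $\alpha_1,\dots,\alpha_n$, where $\alpha_1$ is the lowest. We add a bit $\alpha_{n+1}=1$.

- $\alpha|_i$ is $\alpha$ with the bits $1,\dots,i$ cleared.
- $\nu_i$ is the least $j>i$ with $\alpha_j=1$. Thus $\nu_0$ is the lowest set bit.
- For $\alpha<2^n-1$, the lowest zero bit $\mu$ is *due*. The other zero bits are *waiting*.

Let $p_\alpha(x)=\sum_{l=1}^n\alpha_lx^l$ over $\mathbb Z_q=\{0,\dots,q-1\}$.

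Each bit $i\le n$ has a *main lock* $X_i$ with pins indexed by $\mathbb Z_q^3$. It also has a *delay lock* $Y_i$ with pins indexed by $\{0,\dots,m-1\}\times\mathbb Z_q$. Define the sets of pins

$$
\begin{aligned}
D_i(\alpha)&=\{(x,\,p_{\alpha|_i}(x),\,z) : x,z\in\mathbb Z_q\}&&\text{in }X_i,\\
B_i(\alpha)&=\{(x,\,p_{\alpha|_i}(x),\,p_\alpha(x)) : 0\le x<q,\ x\equiv\alpha \bmod 2\}&&\text{in }X_i,\\
K_i(\alpha)&=\{(x,\,p_{\alpha|_i}(x)) : 0\le x<m\}&&\text{in }Y_i.
\end{aligned}
$$

The second line applies only if $i$ is waiting in $\alpha$. Otherwise $B_i(\alpha)=\emptyset$, and also $B_i(-1)=\emptyset$. Note that $B_i(\alpha)\subseteq D_i(\alpha)$, and that $B_i(\alpha)$ and $B_i(\alpha+1)$ are disjoint.

**The game.** Figure 1 lists the nodes of $\mathcal G_{n,k}$. We put $r_{n+1}=s_{n+1}=\top$. Nodes with one successor belong to player 1.

| Node | Kind | Successors |
|---|---|---|
| $\top$ | priority 1 | $\top$ |
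| $\bot$ | marked, odd | $\top$ |
| pin $v$ | player 0, marked, even | its hub, $e_v$ |
| hub $h_i$ of $X_i$ | player 1 | pins of $X_i$, $c_i$ |
| cap $c_i$ of $X_i$ | marked, even | $a_i$ |
| $r_i$ | marked, odd | $h_i$ |
| hub $h'_i$ of $Y_i$ | player 1 | pins of $Y_i$, $c'_i$ |
| cap $c'_i$ of $Y_i$ | marked, even | $r_i$ |
| $r'_i$ | marked, odd | $h'_i$ |
| $s_i$ | player 1 | $r_i$, $r'_i$ |
| $a_i$ | OR | $s_{i+1},\dots,s_{n+1}$ |
| literal $\ell_i^1$ | marked, even | $s_i$ |
| literal $\ell_i^0$ | marked, even | $a_i$ |
| exit $e_v$ | OR | the offers of $v$, defined below |

**Figure 1. The game $\mathcal G_{n,k}$**

Let $1\le j\le n+1$, and let $f$ be a property of the states $\beta$ whose lowest set bit is $j$. Take a layered branching program that decides $f$ by reading $\beta_{j+1},\dots,\beta_n$. Replace each node that reads bit $l$ and continues to $x_0$ or $x_1$ by

$$\mathrm{OR}\big(\mathrm{AND}(\ell_l^0,x_0),\ \mathrm{AND}(\ell_l^1,x_1)\big).$$

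Replace acceptance by $r_j$ and rejection by $\bot$. The root is the *signal* $\langle f\rangle_j$, of *index* $j$.

A pin $v$ of $X_i$ has the following *offers* for each $j\in\{1,\dots,n+1\}\setminus\{i\}$.

1. A marked odd node $g_{v,j}$ leading to $\langle v\in B_i(\beta)\rangle_j$.
2. The signal $\langle v\notin B_i(\beta)\cup B_i(\beta-1)\rangle_j$.
3. The gate $\mathrm{AND}(s_j,\langle v\notin B_i(\beta)\rangle_j)$.
4. If $j>i$, a marked even node $u_{v,j}$ leading to $\langle v\notin D_i(\beta)\rangle_j$.

A pin $v$ of $Y_i$ has offers of types 1 and 4 only, for $j>i$. They lead to $\langle v\in K_i(\beta)\rangle_j$ and $\langle v\notin K_i(\beta)\rangle_j$, respectively.

The marked nodes are ordered by priority as

$$\text{pins}\ <\ \text{nodes }g_{v,j}\ <\ \text{block }1\ <\ \dots\ <\ \text{block }n\ <\ \bot,$$

where block $i$ is

$$\ell_i^0,\ \ell_i^1\ <\ r'_i\ <\ c'_i\ <\ r_i\ <\ c_i\ <\ \text{nodes }u_{v,j}\text{ with }v\text{ in }X_i\text{ or }Y_i.$$

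The order within each group is arbitrary.

The initial strategy $\sigma_0$ leaves all pins open and leads each $a_i$ to $\top$. It leads each exit to its best offer of index $n+1$; these offers have constant values. Its other choices are arbitrary.

**Lemma 5.** *$\mathcal G_{n,k}$ is a sink game of size $O(n^3q^5)$, and $\sigma_0$ is admissible. The exits, offers, signals, literals and nodes $a_i$ form a circuit of depth at most $\Delta$, with inputs $r_i,s_i,\top,\bot$.*

*Proof.* For a pin with first coordinate $x$, a branching program only has to store the partial sums of $p_\beta(x)$ and $p_{\beta|_i}(x)$, the bit $\beta_i$, and whether all bits below $i$ are set. Here we use that $p_{\beta-1}(x)-p_\beta(x)$ depends only on $j$ and $x$. So each of the $O(n^2q^3)$ signals has size $O(nq^2)$. A path in the circuit meets at most $4n$ OR gates in an exit, $n$ in a signal and $n$ in some $a_i$.

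If player 1 moves from hubs to caps and from $s_i$ to $r_i$, only the loop at $\top$ remains as a cycle. The same is true of $G|_{\sigma_0}$. Finally, every other cycle of the game contains a pin or some $r_i$, and hence a marked node. □

Two changes leave all values as they are. Replacing nodes of player 1 by binary trees gives out-degree two. Subdividing each edge of player 0 by an unmarked node, even exactly on the edges of $\sigma_0$, makes $\sigma_0$ the initial strategy used in [10].

**An increment.** Put $\gamma_i=|c_i|-|r_i|$ and $\gamma_{n+1}=0$. For a state $\alpha$ let

$$b_i=\sum_{l>i}\alpha_l\gamma_l,\qquad b=b(\alpha)=b_0.$$

The *level* $b(\alpha)$ increases strictly with $\alpha$, and $b(\alpha+1)=b_\mu+\gamma_\mu$. Figure 2 shows the intended course of an increment.

| Event | Effect |
|---|---|
| The pins $D_\mu(\alpha)$ close together. | $r_\mu$ rises to the next level. |
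| The signals of index $\mu$ settle. | New keys are installed. The old keys of waiting bits stay low. |
| The pins $K_\mu(\alpha)$ close slowly. | $s_\mu$ rises, and offers of type 3 lift the old keys. |

**Figure 2. Activity during an increment**

The delay lock keeps these events in order. If the old keys rose too early, arbitrary unions of memorized sets of pins would be sound for a moment, and could be memorized in turn.

We now make this precise. For $\alpha<2^n-1$, the *keys* of $\alpha$ are $K_\mu(\alpha)$ and the sets $B_i(\alpha)$ of the waiting bits. The *zone* $Z(\alpha)$ consists of

- the pins $B_i(\alpha-1)\cup B_i(\alpha)$, for each waiting bit $i$;
- the pins $D_i(\alpha)\cup K_i(\alpha)$, for each set or due bit $i\le n$.

**Lemma 6.** *If $\beta<\alpha$ and $F$ is a key of $\alpha$, then $|Z(\beta)\cap F|\le2n$.*

*Proof.* Let $F$ belong to bit $i$. It has at most one pin for each $x$, and two different polynomials $p_\cdot$ agree in at most $n$ points.

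Suppose $\beta|_i\ne\alpha|_i$. The part of $Z(\beta)$ at bit $i$ lies in $D_i(\beta)\cup K_i(\beta)$, since $B_i(\beta-1)\neq\emptyset$ implies $(\beta-1)|_i=\beta|_i$. Comparing second coordinates leaves at most $n$ common pins.

Suppose $\beta|_i=\alpha|_i$. As $\beta<\alpha$ and $\alpha_i=0$, bit $i$ is waiting in $\beta$. So this part of $Z(\beta)$ is $B_i(\beta-1)\cup B_i(\beta)$. It misses $Y_i$, and in $X_i$ comparing third coordinates leaves at most $2n$ common pins. □

An admissible strategy is *blocked at $\alpha$* if every key of $\alpha$ contains an open pin. It is *early* if $\mathrm{val}(r_\mu)\le b-|r_\mu|/2$. The intended exit values are

$$\zeta(v)=b-|g_{v,\nu_0}|\ \text{ for }v\in B_i(\alpha),\qquad \zeta(v)=b_i-|g_{v,\nu_i}|\ \text{ for }v\in K_i(\alpha).$$

The next three lemmas are proved in the appendix.

**Lemma 7.** *Under a strategy that is blocked at $\alpha$, the following hold.*

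*(a) $\mathrm{val}(a_i)\le b_i$ for all $i$, and $r_i$ and $s_i$ obey these upper bounds:*

| Bit $i$ | $\mathrm{val}(r_i)\le$ | $\mathrm{val}(s_i)\le$ |
|---|---|---|
| set | $b_i+\gamma_i$ | $b_i+\gamma_i$ |
| due | $b_i+\gamma_i$ | $b_i-\lvert r'_i\rvert$ |
| waiting | $b-\lvert r_i\rvert$ | $b-\lvert r_i\rvert$ |

*(b) $\mathrm{val}(e_v)\le\zeta(v)$ for $v\in B_i(\alpha)$, and $\mathrm{val}(e_v)\le b$ for $v\in D_\mu(\alpha)$.*

*(c) $\mathrm{val}(e_v)\le\zeta(v)$ for $v\in K_i(\alpha)$, provided that $i\ge\mu$ or the strategy is early.*

A signal $\langle f\rangle_j$ is *true at $\alpha$* if $f$ holds for the state $\beta$ that agrees with $\alpha$ above $j$ and has lowest set bit $j$. This state is $\alpha|_i$ for $j=\nu_i$, and $\alpha+1$ for $j=\mu$.

**Lemma 8.** *Let bit $j$ be set or due in $\alpha$. Suppose the input $r_j$ is at least $b_j+\gamma_j$, and the input $s_l$ is at least $b_l+\gamma_l$ for every set bit $l>j$. Then every signal of index $j$ that is true at $\alpha$ evaluates to at least $b_j+\gamma_j$.*

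An admissible strategy is *ready for $\alpha$* if it satisfies these lower bounds.

- **(R1)** $\mathrm{val}(r_j)\ge b_j+\gamma_j$ for every set bit $j$, and $\mathrm{val}(s_j)\ge b_j+\gamma_j$ for every set bit $j>\nu_0$.
- **(R2)** $\mathrm{val}(e_v)>b_i+|c_i|$ for all $i$ and all pins of $X_i$ outside $D_i(\alpha)$ or of $Y_i$ outside $K_i(\alpha)$.
- **(R3)** $\mathrm{val}(e_v)\ge\zeta(v)$ for all $i$ and all $v\in B_i(\alpha)\cup K_i(\alpha)$.
- **(R4)** $\mathrm{val}(e_v)\ge b$ for all waiting $i$ and all pins of $X_i$ outside $B_i(\alpha-1)\cup B_i(\alpha)$.

Given such a strategy $\sigma$ and any $\pi\succeq\sigma$, let $R(\pi)$ be the set of pins that their hub has *reached*:

$$R(\pi)=\{v:\ \mathrm{val}_\sigma(e_v)\le \mathrm{val}_\pi(\text{hub of }v)\}.$$

We order each key by increasing $\zeta$.

**Lemma 9.** *Let $\sigma$ be ready for $\alpha$, and let $\pi\succeq\sigma$ be blocked at $\alpha$.*

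*(a) $R(\pi)\subseteq Z(\alpha)$.*

*(b) For every key $F$ of $\alpha$, the set $R(\pi)\cap F$ is an initial segment of $F$ that contains no pin after the first one left open by $\pi$.*

*(c) If $\pi$ is early, then $R(\pi)$ misses $K_\mu(\alpha)$. Otherwise $\mathrm{val}_\pi(r_\mu)=b(\alpha+1)$, and $\mathrm{val}_\pi(s_j)=b_j+\gamma_j$ for all set bits $j>\mu$.*

Now consider an infinite $k$-run from $\sigma_0$. Let $C(\pi)$ be the set of pins closed by $\pi$. Let $A(\pi)\supseteq C(\pi)$ be the set of pins whose edge to the hub lies in the arena of $\pi$.

A time $T$ is *clean for $\alpha$* if $\sigma_T$ is ready for $\alpha$ and every key $F$ of every state $\ge\alpha$ satisfies

$$|C(\sigma_T)\cap F|\le2n,\qquad |A(\sigma_t)\cap F|\le4n\ \text{ for all }t<T.$$

**Lemma 10.** *Let $\alpha<2^n-1$, and let $T$ be clean for $\alpha$. Then some $T'>T$ is clean for $\alpha+1$ and satisfies $\max_{i\le n}\mathrm{val}_{T'}(r_i)=b(\alpha+1)$.*

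*Proof.* Define $R$ with respect to $\sigma=\sigma_T$. Every $\pi\succeq\sigma$ satisfies

$$A(\pi)\subseteq C(\sigma)\cup R(\pi).\tag{2}$$

Indeed, if $v$ is open under $\sigma$ and closed under $\pi$, then $\mathrm{val}_\sigma(v)\le \mathrm{val}_\pi(v)$ gives $v\in R(\pi)$. If $v\in A(\pi)$ is open under $\pi$, its hub has value at least $\mathrm{val}_\pi(e_v)\ge \mathrm{val}_\sigma(e_v)$.

*Step 1: keys close slowly.* For a key $F$ of $\alpha$, put

$$d_t(F)=\max_{T\le t'\le t}|R(\sigma_{t'})\cap F|.$$

Every key has more than $2n$ pins, so $\sigma_T$ is blocked. By Lemma 9(b), $d_T(F)\le2n+1\le\delta$.

Suppose that $\sigma_T,\dots,\sigma_t$ are blocked and that $d_t(F)+\delta\le|F|$ for all keys $F$ of $\alpha$. We claim that $\sigma_{t+1}$ is blocked and that $d_{t+1}(F)\le d_t(F)+\delta$.

Let $\pi$ be a proposal at time $t$, and count the pins of $F$ that it can close. By (2) and Lemma 9(b), the arenas from time $T$ on together supply only $C(\sigma)\cap F$ and the first $d_t(F)$ pins. Each older arena supplies at most $4n$ pins. Hence

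$$|C(\pi)\cap F|\le d_t(F)+2n+4nk+k\le d_t(F)+7nk<|F|.$$

So $\pi$ is blocked. By (2) and Lemma 9(b), every pin of $C(\pi)\cap F$ lies in $C(\sigma)$ or among the first $d_t(F)+7nk+1$ pins of $F$.

This set of pins is the same for all proposals. However many of them are combined, we get

$$|C(\sigma_{t+1})\cap F|\le d_t(F)+9nk+1<d_t(F)+\delta .$$

Thus $\sigma_{t+1}$ is blocked, and Lemma 9(b) gives the claim.

*Step 2: the run stays blocked.* Let $S\ge T$ be the first time at which the strategy is not early, with $S=\infty$ if there is none. Put

$$T'=\min(S,\,T+L)+k\Delta .$$

We apply Step 1 inductively for $T\le t<T'$. For a key $F=B_i(\alpha)$ we have $d_t(F)\le\delta(t-T+1)$, so

$$d_t(F)+\delta\le\delta(L+k\Delta+1)\le(q-1)/2\le|F|.$$

For $F=K_\mu(\alpha)$, Lemma 9(c) gives $d_t(F)=0$ as long as $t<S$. Afterwards $d_t(F)\le\delta(t-S+1)$. In both cases

$$d_t(F)+\delta\le\delta(k\Delta+1)=|F|.$$

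Hence $\sigma_T,\dots,\sigma_{T'}$ are all blocked at $\alpha$.

*Step 3: $S\le T+L$.* Suppose instead that $\sigma_T,\dots,\sigma_{T+L}$ are early. Let $j=\nu_0$. We first show that $s_j$ has value $b$ by time $T+km$. This is trivial for $j=n+1$.

For $j\le n$, the node $r_j$ has value $b$, so the cap of $Y_j$ has value $b+|c'_j|$. By (R2), the exits outside $K_j(\alpha)$ are above the cap. By (R3) and Lemma 7(c), those inside are constant. By Lemma 3, the hub has at most $m$ possible values below the cap, and leaves each within $k$ steps. So it reaches the cap by time $T+km$, and then $s_j$ has value $b$.

Since $B_\mu(\alpha)=\emptyset$, the signal in the type 3 offer of index $j$ is true at $\alpha$ for every pin of $X_\mu$. Apply Lemmas 8 and 4. At time $T+km+k\Delta$, all exits of $X_\mu$ have value at least $b$, and $a_\mu$ has value $b_\mu$. The hub $h_\mu$ then has value greater than $b$.

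The exits of $D_\mu(\alpha)$ remain at most $b$, by Lemma 7(b). Fairness therefore forces all these pins to be closed $k$ steps later, at time $T+L$. By (R2) and Lemma 3, the hub is then at its cap. So $r_\mu$ has value $b_\mu+\gamma_\mu$, and the strategy is not early. This is a contradiction.

*Step 4: $T'=S+k\Delta$ is clean for $\alpha+1$.* Lemma 9(c) at time $S$, together with (R1) for $\alpha$, gives (R1) for $\alpha+1$. It also gives the hypothesis of Lemma 8 with $j=\mu$.

By Lemma 4, the true offers of index $\mu$ and types 1, 2 and 4 have reached the exits by time $T'$. They yield (R4), the part of (R3) about the sets $B_i(\alpha+1)$, and all of (R2) and (R3) for $i<\mu$. The remaining conditions concern $i\ge\mu$. They are the same for $\alpha$ and $\alpha+1$, so they persist.

Let $F$ be a key of a state $>\alpha$. For $T\le t<T'$, (2) and Lemma 9(a) give $A(\sigma_t)\subseteq C(\sigma)\cup Z(\alpha)$. By Lemma 6, this set meets $F$ in at most $4n$ pins.

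As $T'-k\ge T$, fairness gives $C(\sigma_{T'})\subseteq R(\sigma_{T'})\subseteq Z(\alpha)$. This set meets $F$ in at most $2n$ pins. So $T'$ is clean.

Finally, $\mathrm{val}_{T'}(r_\mu)=b(\alpha+1)$, and Lemma 7(a) bounds all other $r_i$ by $b$. □

**Theorem 11.** *For all $n,k\ge1$, the parity game $\mathcal G_{n,k}$ has size $O(n^{18}k^{20})$, can be taken to have out-degree two, and every complete $k$-run from $\sigma_0$ has at least $2^n-1$ steps.*

*Proof.* Repeat the last strategy forever. Since it is not improvable, the result is an infinite $k$-run.

The strategy $\sigma_0$ is ready for state 0 and closes no pin, so time 0 is clean for state 0. Lemmas 3 and 7 give $\mathrm{val}_0(r_i)<0$ for all $i\le n$. By Lemma 10, the quantity $\max_{i\le n}\mathrm{val}_t(r_i)$ later takes each of the positive values $b(1)<\dots<b(2^n-1)$. Hence the run contains at least $2^n$ different strategies. □

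A $k$-run is also a $k'$-run for every $k'\ge k$. Taking $k=n$ in the theorem gives the following.

**Corollary 12.** *There is an $\varepsilon>0$ and a family of parity games of unbounded size $N$, each with an initial strategy, on which every complete $k$-run with $k\le N^\varepsilon$ has at least $2^{N^\varepsilon}$ steps. This covers the locally and the globally optimizing policy with up to $k-1$ further steps after each iteration, chosen arbitrarily subject to soundness and recall.*

## 6. Conclusion

Theorem 11 carries over to discounted games. Give node $x$ the reward $w(x)$, and define $k$-runs by discounted values. As the discount factor tends to 1, the values of an admissible strategy tend to the integers $\mathrm{val}_\sigma(v)$. An inadmissible strategy has a value that tends to $-\infty$. For a factor close enough to 1, soundness therefore implies admissibility and (1) holds. The proof uses nothing else about valuations.

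The theorem has limits. The parameter $k$ is much smaller than the game, so rules that may ignore a node for $|V|$ steps are not covered. Neither is an algorithm that performs arbitrarily long sequences of memory steps while it ignores other improvements. For this reason our result does not replace the bound of [12] for Fearnley's algorithm. As Section 3 shows, a bound for such algorithms has to use how they select their steps.

We have not tried to optimize the size of the games. It is open whether linear size is possible for constant $k$. It is also open whether the result holds for Markov decision processes, since our hubs and AND gates rely on the second player.

Friedmann's games are hard because a few substructures have to be rebuilt many times. In $\mathcal G_{n,k}$, each increment needs a combination of edges that is almost disjoint from every combination that was available before in the same lock. A fair algorithm therefore cannot become polynomial by remembering the substructures it has seen.

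## A. Appendix

Fix $\alpha<2^n-1$. For $1\le l\le n$, call a number *$l$-low* if it is at most $b-|r'_l|/2$. Call it *$(n+1)$-low* if it is at most $b-|\bot|/2$; the value $w(\bot)$ is an example. The order of the marks gives three facts.

- An $l$-low number is $l'$-low for all $l'\le l$.
- A 1-low number is less than $b-|g|$ for every node $g=g_{v,j}$.
- An $(i+1)$-low number, even after adding one weight of block $i$, is less than $b_i-|g|$ for every such $g$.

**Proof of Lemma 7.** Give the inputs $r_i,s_i$ the upper bounds from the table, and give $\top,\bot$ their values. Let $U$ be the resulting evaluation of the circuit. We first prove the claimed bounds for $U$, and then show that $\mathrm{val}\le U$.

We have $U(s_{\nu_i})=b_i$, and the set bits above $\nu_i$ give smaller numbers. A zero bit $j>i$ has $U(s_j)\le b-|r'_j|<b_j\le b_i$. So $U(a_i)=b_i$.

The literal of bit $l$ that disagrees with $\alpha$ is $l$-low. Indeed,

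$$U(\ell_l^1)\le|\ell_l^1|+b-|r'_l|\ \text{ if }\alpha_l=0,\qquad U(\ell_l^0)\le|\ell_l^0|+b-\gamma_l\ \text{ if }\alpha_l=1.$$

A signal evaluates to the maximum, over the paths of its branching program, of the least literal or end node on the path. This has three consequences.

1. A signal of index $j$ that is false at $\alpha$ is $j$-low. Each of its paths ends in $\bot$ or contains a disagreeing literal.
2. A signal of index $\nu_i$ is at most $b_i$.
3. For $i\ge0$, a signal of index $j>i$ with $j\notin\{\nu_i,\mu\}$ is $(i+1)$-low. Either $j$ is waiting and $U(r_j)=b-|r_j|$, or $j$ is set and $U(r_j)\le b-\gamma_{\nu_i}$.

Let $v\in D_i(\alpha)$ with $i\ge\mu$. Its type 4 offer of index $\nu_i$ has a false signal, and the signals of its other type 4 offers are $(i+1)$-low. So all these offers are below $b_i-|g|$ for every $g$. Its offers of types 1 to 3 are 1-low unless their index is $\nu_0$ or $\mu$.

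If $i=\mu$, there is no offer of index $\mu$. Hence $U(e_v)\le b$.

If $v\in B_i(\alpha)$, the only true signal of index $\nu_0$ is that of type 1, and this offer is at most $\zeta(v)$. For index $\mu$, the signals of types 1 and 2 are false, because $v\in B_i(\alpha)\setminus B_i(\alpha+1)$. The offer of type 3 is at most $U(s_\mu)$, which is 1-low. Hence $U(e_v)\le\zeta(v)$.

Let $v\in K_i(\alpha)$ with $i\ge\mu$. Its type 1 offer of index $\nu_i$ is at most $\zeta(v)$. The signals of all its other offers are $(i+1)$-low. Hence $U(e_v)\le\zeta(v)$. The same argument works for $i<\mu$ if the input $r_\mu$ is lowered to $b-|r_\mu|/2$, since the signals of index $\mu$ are then $\mu$-low.

Now let $\sigma$ be blocked at $\alpha$. Extend $U$ by $U(v)=|v|+U(e_v)$ on open pins and $U(v)=\infty$ on closed pins. On caps, hubs and the nodes $r'_i$, let $U$ be the weight plus the least $U$ of a successor.

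Every node $x\ne\top$ with finite $U(x)$ has a successor $x'$ in $G|_\sigma$ such that

$$U(x)\ge w(x)+U(x').$$

This is immediate except at $r_i$ and $s_i$, where we argue as follows.

- If $i$ is set or due, the cap gives $U(h_i)\le b_i+|c_i|$. This is the inequality for $r_i$.
- If $i$ is waiting, an open pin of $B_i(\alpha)$ gives $U(h_i)<b$. This is the inequality for $r_i$.
- For $s_i$ with $i\ne\mu$, take the successor $r_i$.
- For $s_\mu$, an open pin of $K_\mu(\alpha)$ gives $U(h'_\mu)<b_\mu$. Take the successor $r'_\mu$.

Following these successors cannot produce a cycle, since its weight would be at most 0. So we reach $\top$ along a path of weight at most $U(x)$. Thus $\mathrm{val}_\sigma\le U$.

This proves (a), (b), and (c) for $i\ge\mu$. For an early strategy, the rest of (c) follows from Lemma 4 and the evaluation with the lowered input. □

**Proof of Lemma 8.** For $j<l\le n$, the node $a_l$ evaluates to at least $b_l$, through $s_{\nu_l}$. So the literal of bit $l$ that agrees with $\alpha$ evaluates to at least its own weight plus $b_l+\alpha_l\gamma_l$. This exceeds $b_j+\gamma_j$, because the weight of the literal exceeds $\gamma_1+\dots+\gamma_{l-1}$. The path of the branching program that follows $\alpha$ uses only these literals and ends in $r_j$. □

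**Proof of Lemma 9.** All values refer to $\pi$ unless stated otherwise. They obey the upper bounds of Lemma 7 and the lower bounds (R1) to (R4).

(a) If $i$ is set or due, both of its caps have value at most $b_i+|c_i|$. By (R2) for $\sigma$, its hubs reach only pins of $D_i(\alpha)\cup K_i(\alpha)$.

Let $i$ be waiting. An open pin of $B_i(\alpha)$ gives $\mathrm{val}(h_i)<b$. By (R4) for $\sigma$, this hub reaches only pins of $B_i(\alpha-1)\cup B_i(\alpha)$. Moreover, $\mathrm{val}(r_i)\le b-|r_i|/2$ gives

$$\mathrm{val}(h'_i)\le b-|r_i|/2+|c'_i|<b_i-|g|\tag{3}$$

for every $g$. By (R2) and (R3) for $\sigma$, no pin of $Y_i$ is reached.

(b) Under both $\sigma$ and $\pi$, the exit of a pin $v\in F$ has value exactly $\zeta(v)$. So $R(\pi)\cap F$ is an initial segment. If $v$ is the first open pin of $F$, the hub has value at most $|v|+\zeta(v)$. This is less than $\zeta(v')$ for every later pin $v'$, because two nodes $g$ differ in weight by more than any pin weighs.

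(c) If $\pi$ is early, then (3) holds for $i=\mu$, and no pin of $Y_\mu$ is reached.

Suppose that $\pi$ is not early, and let $j=\nu_\mu$. We first show that $\mathrm{val}(s_j)$ is either $b_\mu$ or $(\mu+1)$-low. For $j=n+1$ it is $b_\mu=0$. For $j\le n$ we have $\mathrm{val}(r_j)=b_\mu$. By Lemma 3, (R2) and Lemma 7(c), the hub $h'_j$ is either at its cap or below $b_j$. In the first case $\mathrm{val}(s_j)=b_\mu$. In the second, $\mathrm{val}(s_j)<b_j\le b-\gamma_j$, which is $j$-low.

All other inputs of $a_\mu$ are $(\mu+1)$-low by Lemma 7(a). The value of $a_\mu$ is that of one of its inputs. It cannot be $(\mu+1)$-low, since $\mathrm{val}(r_\mu)\le \mathrm{val}(a_\mu)+\gamma_\mu$ would make $\pi$ early. Hence

$$\mathrm{val}(a_\mu)=\mathrm{val}(s_j)=b_\mu=b_j+\gamma_j .$$

The set bits above $j$ are covered by (R1).

Finally, an open pin $v\in D_\mu(\alpha)$ would give $\mathrm{val}(r_\mu)\le b+|v|-|r_\mu|$ by Lemma 7(b), and $\pi$ would again be early. So all these pins are closed. By (R2) and Lemma 3, the hub $h_\mu$ is at its cap, and $\mathrm{val}(r_\mu)=b_\mu+\gamma_\mu=b(\alpha+1)$. □
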